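# Exact minimax risk for uniform estimation of elliptic densities that are normal scale mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper considers centred normal scale mixtures in a fixed dimension $p$, with unknown mixing law and unknown scatter matrix. For this model Battey and Linton (2013) obtained rates between $n^{-1/4}$ and $n^{-3/8}$, uniformly on compact sets that exclude the origin. We show that on any such set which is the closure of its interior, and for scatter matrices in a compact set, the minimax uniform risk is asymptotic to an explicit constant times $(\log n\log\log n/n)^{1/2}$. No tail condition is needed, and a polynomial tail condition does not improve the rate. What matters is the mixing mass at small variances. A known exponential moment bound on the inverse variance changes the constant, and a known lower bound on the variance changes the rate to $(\log n)^{1/4}(\log\log n/n)^{1/2}$. In both cases we find the exact constant, and also the order of the minimax risk over all of $\mathbb R^p$. The constants are attained by a valid elliptic density. The rates are attained by finite Gaussian mixtures, which on compact sets require only one pass through the data.

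## 1 Introduction

Without structural assumptions, the accuracy with which a density on $\mathbb R^p$ can be estimated falls quickly as $p$ grows. Elliptical symmetry is a classical remedy, since it leaves only a matrix and a function of one variable to be estimated. Stute and Werner (1991) and Liebscher (2005) estimate that function by kernel smoothing, and obtain univariate rates away from the centre.

Battey and Linton (2013) specialise to elliptic laws with the consistency property, which are the normal scale mixtures (Kano, 1994). They fit a finite mixture by an on-line algorithm. When the mixing variance has tail exponent $\alpha>0$, their Theorem 1 gives the rate
$$n^{-\frac{1+3\alpha}{4(1+2\alpha)}}\tag{1.1}$$
in probability, uniformly on compact sets that exclude the origin. They remark that the rate extends to $\mathbb R^p$ if the variances are bounded below.

Faster rates are known in Hellinger distance when the scales lie in a compact interval. Following Ghosal and van der Vaart (2001), Ignatiadis and Sen (2025) and Zhang (2026) bound the squared Hellinger error for scaled chi-square mixtures by a multiple of $(\log n)^2/n$. Han, Shetty and Shkrob (2026) treat univariate normal scale mixtures with unknown centre, and obtain a bound that is polylogarithmic in the ratio of the extreme scales. Minimax lower bounds with logarithmic factors are available for normal *location* mixtures (Kim, 2014; Kim and Guntuboyina, 2022).

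A second relevant literature concerns analytic functions. Nearly parametric rates for analytic densities are classical (Hasminskii and Ibragimov, 1990). Exact constants in the uniform norm were found by Golubev, Levit and Tsybakov (1996) for analytic signals in white noise, and by Korostelev and Nussbaum (1999) for Hölder densities. The log radius of a normal scale mixture has a density that is analytic in a strip, so this theory suggests an upper bound much smaller than (1.1). It does not say whether mixtures, whose mixing measures must be positive, are as hard to estimate as general analytic densities. Nor does it say what replaces the strip when the mixing law is restricted.

We answer these questions by determining the minimax risk away from the origin, constant included, in three regimes. In the unrestricted regime the rate is $(\log n\log\log n/n)^{1/2}$, which improves on (1.1) for every $\alpha$. In the two regimes where the densities are bounded, we also determine the order of the risk over $\mathbb R^p$. To our knowledge, neither exact constants nor matching lower bounds in the uniform norm were previously available for this model.

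## 2 The model and its properties

Let $Y_1,\dots,Y_n$ be independent copies of $Y=\Omega^{1/2}Z/\sqrt Q$, where $Z$ is standard normal in $\mathbb R^p$ and $Q>0$ is independent of $Z$ with law $G$. As in Theorem 1 of Battey and Linton (2013), the centre is known and set to zero. Put
$$a=\frac p2,\qquad c_\Omega=(2\pi)^{-a}|\Omega|^{-1/2},\qquad x_\Omega(y)=\frac12y^T\Omega^{-1}y,\qquad \lambda(x)=\frac{x^{a-1}}{\Gamma(a)} .$$
The density of $Y$ is
$$f_{G,\Omega}(y)=c_\Omega\, g_G(x_\Omega(y)),\qquad g_G(x)=\int q^ae^{-qx}\,G(dq),\tag{2.1}$$
and $x_\Omega(Y)$ has density $\lambda g_G$. We use the same notation when $G$ is a finite signed measure. For every probability law $G$,
$$|g_G(z)|\le\{a/(e\operatorname{Re}z)\}^a\qquad(\operatorname{Re}z>0).\tag{2.2}$$

**Condition 1.** *$\Omega$ belongs to a compact set $\mathcal O$ of positive definite matrices with $\Omega_{11}=1$. The set need not be known.*

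**Condition 2.** *One of the following regimes is specified.*

- *(A) $G$ is unrestricted.*
- *(B) $\int e^{bq}G(dq)\le B$, where $b>0$ is known.*
- *(C) $1/Q\ge\delta$ almost surely, where $\delta>0$ is known.*

**Condition 3.** *$\Pr(1/Q>v)\le Lv^{-\alpha}$ for all $v>0$, where $\alpha>0$ and $0<L\le\infty$.*

Let $\mathcal G$ be the set of all laws satisfying Conditions 2 and 3. Call a member *strict* if it still satisfies them after $B$ and $L$, when present and finite, are slightly reduced. We assume that a strict member exists, which is automatic in regime (A). Outside regime (B) we set $b=0$.

**Remark.** Taking $L=\infty$ removes Condition 3. Regime (A) therefore contains every law covered by (1.1). A Student law with $d$ degrees of freedom falls in regime (B) for $b<d/2$ and large $B$. Regime (C) is the one in which Battey and Linton extend their rate to $\mathbb R^p$.

## 3 Estimation via finite mixture sieves

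Fix a compact set $D\subset\mathbb R^p$ with $0\notin D$. Define $N$ and $\omega$ by
$$\begin{array}{lll}
\text{(A), (B):}& N=\log n,& \omega(x)=\dfrac1{\pi\sqrt{x(x+2b)}},\\[3mm]
\text{(C):}& N=\sqrt{\log n},&\omega(x)=\dfrac1{\sqrt{\pi\delta x}} .
\end{array}$$
The product $N\omega(x)$ will turn out to be the highest frequency that the data can resolve near $x$.

### 3.1 Two-stage estimation

The first stage uses $m=\lfloor n/\log\log n\rfloor$ observations. Set
$$\ell_k=\frac1m\sum_{i\le m}\log\Big|\frac{Y_{ik}}{Y_{i1}}\Big|,\qquad 
\Omega^*_{kl}=e^{\ell_k+\ell_l}\sin\Big(\frac\pi{2m}\sum_{i\le m}\operatorname{sgn}(Y_{ik}Y_{il})\Big).$$
Let $\widehat\Omega=\Omega^*$ if its eigenvalues lie in $[1/\log n,\log n]$, and let $\widehat\Omega$ be the identity otherwise. Put
$$J=[x_-,x_+],\qquad x_-=\tfrac12\min_Dx_{\widehat\Omega},\qquad x_+=2\max_Dx_{\widehat\Omega}.$$

The second stage uses $X_i=x_{\widehat\Omega}(Y_i)$ for the remaining $n'=n-m$ observations. Let
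$$\tau=(\log n+\sqrt{\log n})/\pi,\qquad b_n=b(1-1/\log n),\qquad \delta_n=\delta(1-1/\log n).$$
Choose a coordinate $\chi$, a phase $\Phi$ and a window $W$ as follows.

| Regime | $\chi(w)$ | $\Phi(w)$ | $W(w)$ |
|---|---|---|---|
| (A) | $e^w$ | $\tau w$ | $e^{-w^2}$ |
| (B) | $b_n(\cosh w-1)$ | $\tau w$ | $w^{p-1}e^{-w^2}$ |
| (C) | $\tau\delta_n(\cosh w-\operatorname{sech}w)$ | $\tau(w+\tanh w)$ | $w^{p-1}e^{-w^2}$ |

For $x>0$ let $w_x$ be the largest real solution of $\chi(w)=x$. Define
$$K(w,x)=\frac{W(w)}{W(w_x)}\,\frac{\sin\{\Phi(w)-\Phi(w_x)\}}{\pi(w-w_x)},\qquad 
H(t,x)=\frac1{\lambda(t)}\sum_{w\in\mathbb R:\,\chi(w)=t}\frac{K(w,x)}{|\chi'(w)|},$$
$$\widetilde g(x)=\frac1{n'}\sum_{i>m}H(X_i,x).\tag{3.1}$$
Combining a sinc kernel with a conformal map is standard in numerical analysis (Stenger, 1993). In regime (C), the coordinate and the phase both have a pole at $i\pi/2$. They are chosen so that the pole of the phase compensates exactly for the growth of the narrowest admissible normal component.

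### 3.2 From the linear estimate to a density

*An elliptic density.* On $J$, truncate $\widetilde g(x)$ to the interval $[0,\{a/(ex)\}^a]$, and call the result $g^\dagger$. Let $\mu=\max\{1,\int_J\lambda g^\dagger\}$. Set
$$\widehat f(y)=c_{\widehat\Omega}\,g^\dagger(x_{\widehat\Omega}(y))/\mu\qquad\text{when }x_{\widehat\Omega}(y)\in J,$$
and spread any missing mass uniformly over the ellipsoid $\{x_{\widehat\Omega}<x_-\}$.

*A finite mixture.* Let $M=\lceil\log n\log\log n\rceil$, and let $x_1,\dots,x_M$ be the Chebyshev nodes of $J$. Let $\check G$ minimise
$$\max_{k\le M}|g_G(x_k)-\widetilde g(x_k)|\tag{3.2}$$
over laws on the grid $\{e^{j/n}:j\in\mathbb Z\}\cap[n^{-2},n]$. This is a linear programme. By Carathéodory's theorem, $\check G$ can be taken to have at most $M+1$ atoms. Put $\check f=f_{\check G,\widehat\Omega}$.

## 4 Asymptotic properties and practicalities

Write $\|\cdot\|_S$ for the supremum norm on $S$, and define
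$$r_n=\sqrt{\frac{2N\log N}n},\qquad \sigma^2_{G,\Omega}(y)=\frac{c_\Omega\,\omega(x)}{\pi\lambda(x)}\,f_{G,\Omega}(y),\quad x=x_\Omega(y).$$
Infima below are over all estimators $f_n$.

**Theorem 1.** *Let Conditions 1–3 hold, and let $D$ be compact with $0\notin D$.*

*(i) Uniformly in $G\in\mathcal G$ and $\Omega\in\mathcal O$,*
$$\mathbb E\|\widehat f-f_{G,\Omega}\|_D\le r_n\{\|\sigma_{G,\Omega}\|_D+o(1)\}.$$

*(ii) Uniformly in $G\in\mathcal G$ and $\Omega\in\mathcal O$, the finite mixture satisfies $\mathbb E\|\check f-f_{G,\Omega}\|_D=O(r_n)$.*

*(iii) Suppose that $D$ is the closure of its nonempty interior. Fix any $G_0\in\mathcal G$, any $\Omega\in\mathcal O$, and any total variation neighbourhood $\mathcal V$ of $G_0$ in $\mathcal G$. Then, even if $\Omega$ is known,*
$$\liminf_{n\to\infty}r_n^{-1}\inf_{f_n}\sup_{G\in\mathcal V}\mathbb E\|f_n-f_{G,\Omega}\|_D\ge\|\sigma_{G_0,\Omega}\|_D .$$

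*Consequently, for $D$ as in (iii),*
$$\lim_{n\to\infty}r_n^{-1}\inf_{f_n}\sup_{G\in\mathcal G,\,\Omega\in\mathcal O}\mathbb E\|f_n-f_{G,\Omega}\|_D=\sup_{G\in\mathcal G,\,\Omega\in\mathcal O}\|\sigma_{G,\Omega}\|_D .\tag{4.1}$$

**Remark.** In regime (A) with $L=\infty$, the bound (2.2) is attained at each real point by a normal law. The minimax risk is therefore asymptotic to
$$\frac{\{\Gamma(a)(a/e)^a\}^{1/2}}{\pi^{1+a}}\;\max_{\Omega\in\mathcal O,\,y\in D}\frac1{|\Omega|^{1/2}(y^T\Omega^{-1}y)^a}\;\sqrt{\frac{2\log n\log\log n}n}.$$
In every regime, the tail exponent $\alpha$ enters (4.1) only through the largest values that $f_{G,\Omega}(y)$ can take in the class.

In regime (A) the density may be unbounded, so the origin has to be excluded. In the other regimes it can be included.

**Theorem 2.** *Let Conditions 1–3 hold, in regime (B) or (C). Then*
$$\inf_{f_n}\sup_{G\in\mathcal G,\,\Omega\in\mathcal O}\mathbb E\|f_n-f_{G,\Omega}\|_{\mathbb R^p}\asymp
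\begin{cases}r_n,&p=1,\\ (N^p/n)^{1/2},&p\ge2.\end{cases}$$
*This order is attained by a finite Gaussian mixture. For $p\ge2$ the lower bound already holds at the single point $y=0$.*

### 4.1 Tuning and storage

None of the estimators uses $\alpha$, $L$, $B$ or $\mathcal O$. In regime (A) there is no unknown tuning parameter at all. Given $n$ in advance, $\check f$ reads each observation once. It keeps $O(p^2)$ running sums in the first stage and $M$ in the second, and then solves (3.2).

### 4.2 Discussion of results

Theorem 1(ii) replaces (1.1) by the optimal rate. It does so with a valid finite mixture computed from a data stream, and without a tail condition. For variances bounded below, Theorem 2 replaces (1.1) by $(\log n)^{p/4}n^{-1/2}$ when $p\ge2$. Thus the dimension affects the optimal rate, but only when the centre is included.

The constant in regime (C) is not the one suggested by Fourier truncation. The characteristic function of $\Omega^{-1/2}Y$ is bounded by $e^{-\delta|u|^2/2}$. Cutting it off at level $n^{-1/2}$ corresponds to the frequency $\{\log n/(2\delta x)\}^{1/2}$ in the variable $x$, which exceeds $N\omega(x)$ by the factor $\sqrt{\pi/2}$. The curved phase $\Phi$ removes this excess.

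Our results concern new estimators, and do not sharpen the analysis of the algorithm used by Battey and Linton. The exact constant is proved for $\widehat f$, which need not be a normal mixture; for $\check f$ we prove only the rate. We do not treat adaptation to $b$ or $\delta$.

## 5 Proofs

Throughout, $n$ is large, and $C,c$ denote positive constants that do not depend on $n$. In upper bounds they do not depend on $(G,\Omega)$ either.

We use two standard inequalities for averages of $n'$ independent centred copies of a variable $\zeta$. If $Z_1,\dots,Z_k$ are such averages, each with $|\zeta|\le h$ and $\mathbb E\zeta^2\le v$, then Bernstein's inequality gives
$$\mathbb E\max_j|Z_j|\le\sqrt{2v\log(2k)/n'}+h\log(2k)/n'\tag{5.1}$$
(Boucheron, Lugosi and Massart, 2013, Chapter 2). For one such average $Z_1$ and $k\ge2$, Rosenthal's inequality (Pinelis, 1994) gives, with an absolute constant,
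$$(\mathbb E|Z_1|^k)^{1/k}\le C\big\{(k\,\mathbb E\zeta^2/n')^{1/2}+k\,n'^{\,1/k-1}(\mathbb E|\zeta|^k)^{1/k}\big\}.\tag{5.2}$$

### Proof of Theorem 1(i)

The first-stage summands do not involve $Q$, and their moments of each order are bounded uniformly over $\mathcal O$. Their expectations are $\frac12\log\Omega_{kk}$ and $\frac2\pi\arcsin(\Omega_{kl}/\sqrt{\Omega_{kk}\Omega_{ll}})$. Hence $\Omega^*$ is a smooth function of sample averages, and equals $\Omega$ at their expectations. With $d_n=\|\Omega^*-\Omega\|$ and $E=\{d_n\le(\log n)^{-2}\}$, it follows that
$$\Pr(E^c)=O(n^{-2}),\qquad \mathbb E\,d_n1_E\le Cm^{-1/2}=o(r_n).$$
Both $\widehat f$ and $\check f$ are bounded on $D$ by a power of $\log n$, so $E^c$ is negligible.

From now on, condition on a first stage in $E$. Then $\widehat\Omega=\Omega^*$, and $J$ lies in a fixed compact subset of $(0,\infty)$. Write $U=Z/|Z|$ and $\gamma=U^T\Omega^{1/2}\widehat\Omega^{-1}\Omega^{1/2}U$, so that
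$$x_{\widehat\Omega}(Y)=\frac{|Z|^2}{2}\,\frac{\gamma}{Q}.$$
Since $U$ is independent of $|Z|$, the $X_i$ have exactly the density $\lambda g$, where $g=g_{\widetilde G}$ and $\widetilde G$ is the law of $Q/\gamma$. Moreover $|\log\gamma|\le Cd_n$. Therefore
$$\int q^ae^{b_nq}\,\widetilde G(dq)\le C\tau^a\ \text{ in (B)},\qquad \widetilde G\big((0,1/\delta_n]\big)=1\ \text{ in (C)}.\tag{5.3}$$

Decompose the error as
$$\|c_{\widehat\Omega}\,\widetilde g\circ x_{\widehat\Omega}-f_{G,\Omega}\|_D\le I_1+c_{\widehat\Omega}(I_2+I_3),$$
where
$$I_1=\|f_{\widetilde G,\widehat\Omega}-f_{G,\Omega}\|_D,\qquad I_2=\|\mathbb E\widetilde g-g\|_J,\qquad I_3=\|\widetilde g-\mathbb E\widetilde g\|_{x_{\widehat\Omega}(D)} .$$

**Control over $I_1$.** For $x$ in a compact subset of $(0,\infty)$, the derivatives of $q^ae^{-qx}$ with respect to $\log q$ and $\log x$ are bounded uniformly in $q$. Hence $I_1\le Cd_n$.

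**Control over $I_2$.**

**Lemma 1.** *$I_2\le C\tau^ae^{-\pi\tau/2}=o(n^{-1/2})$.*

*Proof.* A change of variables gives $\mathbb E\widetilde g(x)=\int_{\mathbb R}K(w,x)g(\chi(w))\,dw$. This is the imaginary part of the principal value integral of
$$\frac{W(w)\,g(\chi(w))\,e^{i\{\Phi(w)-\Phi(w_x)\}}}{\pi W(w_x)(w-w_x)} .$$
We move the path to a contour $\mathcal C$ in the region $1\le\operatorname{Im}w\le\pi/2$. The half residue at $w_x$ contributes $g(x)$, so
$$|\mathbb E\widetilde g(x)-g(x)|\le\frac1{\pi W(w_x)}\int_{\mathcal C}|W(w)g(\chi(w))e^{i\Phi(w)}|\,|dw|.\tag{5.4}$$
In each regime, the bounds below and the Gaussian decay of $W$ show that the vertical sides at infinity contribute nothing.

In (A), take $\mathcal C=\{\operatorname{Im}w=\pi/2-1/\tau\}$. Between $\mathbb R$ and $\mathcal C$, (2.2) gives $|g(e^w)|\le C\tau^ae^{-a\operatorname{Re}w}$. On $\mathcal C$ we have $|e^{i\Phi}|=e^{1-\pi\tau/2}$. Also $1/W(w_x)\le C$.

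In (B), take $\mathcal C=\{\operatorname{Im}w=\pi/2\}$. Throughout the strip $\operatorname{Re}\chi\ge-b_n$, so $|g(\chi)|\le C\tau^a$ by (5.3). Again $1/W(w_x)\le C$.

In (C), $g$ is entire. Take the line $\operatorname{Im}w=\pi/2$, indented below $i\pi/2$ by a semicircle of radius $1/\tau$. In the strip, $\operatorname{Im}\Phi\ge0$, and $\operatorname{Re}\chi\ge0$ whenever $|\cosh w|\ge1$. This handles the vertical sides. Writing $w=i\pi/2+u$, we have
$$\chi=i\tau\delta_n\Big(\sinh u+\frac1{\sinh u}\Big),\qquad i\Phi=-\frac{\pi\tau}2+i\tau(u+\coth u).$$
For real $u\neq0$ this gives $|e^{i\Phi-q\chi}|=e^{-\pi\tau/2}$. On the semicircle, for $0<q\le1/\delta_n$,
$$i\Phi-q\chi=-\frac{\pi\tau}2+\tau(1-q\delta_n)\frac iu+O(1).$$
There $\operatorname{Re}(i/u)=\operatorname{Im}u/|u|^2\le0$. By (5.3), it follows that $|g(\chi)e^{i\Phi}|\le Ce^{-\pi\tau/2}$ on all of $\mathcal C$. Finally $w_x\asymp\tau^{-1/2}$, so $1/W(w_x)\le C\tau^a$.

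In all three cases (5.4) gives the stated bound. Since $e^{-\pi\tau/2}=n^{-1/2}e^{-\sqrt{\log n}/2}$, that bound is $o(n^{-1/2})$. □

**Control over $I_3$.**

**Lemma 2.** *Let $X$ have density $\lambda g$. Uniformly in $x\in J$ and in $\widetilde G$,*
$$\sup_t|H(t,x)|\le CN,\qquad\sup_t|\partial_xH(t,x)|\le CN^2,\qquad\mathbb E\{\partial_xH(X,x)\}^2\le CN^3,$$
$$\mathbb EH(X,x)^2=N\Big\{\frac{\omega(x)g(x)}{\pi\lambda(x)}+o(1)\Big\}.$$

*Proof.* Put $\rho=1$ in (A) and (B), and $\rho=\sqrt\tau$ in (C). Let $s=\rho w$ and $s_x=\rho w_x$. In (C), $\chi(s/\rho)\to\delta s^2$ locally uniformly, together with its derivatives. Hence in every regime $s_x$ and $ds_x/dx$ are bounded. In (B) and (C), $s_x$ is also bounded away from zero.

Each summand of $H$ is a product $VS$, where
$$V=\frac{\rho\,W(w)}{\lambda(\chi(w))\,|\chi'(w)|\,W(w_x)},\qquad S=\frac{\sin\{\Phi(s/\rho)-\Phi(s_x/\rho)\}}{\pi(s-s_x)} .$$
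In (A), $V$ is clearly bounded. In (B) and (C), the explicit formulae give
$$\chi^{1/2}/|\chi'|\le C/\rho,\qquad\chi\ge cs^2,\qquad|W(w)/W(w_x)|\le C|s|^{p-1},$$
so $V$ is bounded there too. Also $|\partial_xV|\le C|V|$.

The first two derivatives of $s\mapsto\Phi(s/\rho)$ are $O(N)$ on $\mathbb R$. Treating $N|s-s_x|\le1$ and $N|s-s_x|>1$ separately, we obtain
$$|\partial_x^j(VS)|\le\frac{CN^{1+j}}{1+N|s-s_x|},\qquad j=0,1.\tag{5.5}$$
This proves the first two assertions.

Fix a small $c_0>0$. Summands with $|s-s_x|>c_0$, which include the whole negative branch in (B) and (C), are $O(N^j)$ in (5.5). On $|s-s_x|\le c_0$, the variable $\rho w_X$ has the bounded density $h(s)=\lambda(\chi)\chi'g(\chi)/\rho$. Integrating the square of (5.5) proves the third assertion, and gives
$$\mathbb EH(X,x)^2=\int_{|s-s_x|\le c_0}V^2h\,S^2\,ds+O(\sqrt N).$$
On this interval $V^2h$ is uniformly Lipschitz, and its value at $s_x$ is $\rho g(x)/\{\lambda(x)\chi'(w_x)\}$.

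Substitute $s=s_x+u/N$, and put $k_x=\Phi'(w_x)/(\rho N)$. Then $S/N$ and $\sin(k_xu)/(\pi u)$ differ by $O(|u|/N)$, and both are bounded by $C/(1+|u|)$. Since $\int\sin^2(k_xu)/(\pi u)^2\,du=k_x/\pi$, we obtain
$$\mathbb EH(X,x)^2=\frac{g(x)}{\pi\lambda(x)}\frac{\Phi'(w_x)}{\chi'(w_x)}+o(N).$$
In the three regimes, $\Phi'(w_x)/\chi'(w_x)$ equals respectively
$$\frac\tau x,\qquad\frac\tau{\sqrt{x(x+2b_n)}},\qquad\frac1{\delta_n\sinh w_x}.$$
Each of these is $N\{\omega(x)+o(1)\}$. □

Write $\mathcal Z=\widetilde g-\mathbb E\widetilde g$, and let $J'\subset J$ be compact. Choose a net in $J'$ of mesh $h_n=1/(N\log N)$, with $O(N\log N)$ points. By (5.1) and Lemma 2, the expected maximum of $|\mathcal Z|$ on the net is at most
$$r_n\Big\{\big\|\sqrt{\omega g/(\pi\lambda)}\big\|_{J'}+o(1)\Big\}.\tag{5.6}$$
Next take $k=\lceil\log N\rceil$. By (5.2) and Lemma 2, $(\mathbb E|\mathcal Z'(x)|^k)^{1/k}\le CNr_n$ on $J$. Hölder's inequality then gives
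$$\mathbb E\sup_{|x-x'|\le h_n}|\mathcal Z(x)-\mathcal Z(x')|\le h_n^{1-1/k}\,\mathbb E\Big(\int_J|\mathcal Z'|^k\Big)^{1/k}\le\frac{Cr_n}{\log N}.$$
Hence (5.6) also bounds $\mathbb E\|\mathcal Z\|_{J'}$. Taking $J'=x_{\widehat\Omega}(D)$ and using $d_n\le(\log n)^{-2}$, we find
$$c_{\widehat\Omega}\,\mathbb EI_3\le r_n\{\|\sigma_{G,\Omega}\|_D+o(1)\}.$$

It remains to pass from $\widetilde g$ to $\widehat f$. By (2.2), truncation does not increase the error. Since $\int_J\lambda g\le1$, we have on $J$
$$|g^\dagger/\mu-g|\le|\widetilde g-g|+C(\mu-1),\qquad \mu-1\le C\int_J|\widetilde g-g|.$$
By Lemmas 1 and 2, the last integral has expectation $O(\sqrt{N/n})=o(r_n)$. Averaging over the first stage proves (i). □

### Proof of Theorem 1(ii)

Moving the mass of $\widetilde G$ to the nearest grid points changes $g$ by at most $C/n$ on $J$. For $n^{-2}\le q\le n$ this follows from the derivative bound used for $I_1$. Outside that range $q^ae^{-qx}\le C/n$. The definition of $\check G$ therefore gives
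$$\max_k|g_{\check G}(x_k)-g(x_k)|\le2\|\widetilde g-g\|_J+C/n .$$

By (2.2), $g_{\check G}-g$ is analytic and uniformly bounded in a Bernstein ellipse about $J$ with a fixed parameter greater than one. It is thus within $Ce^{-cM}\le1/n$ of a polynomial $P$ of degree at most $M/2$ on $J$ (Trefethen, 2019, Theorem 8.2).

In the angular variable, every point of $J$ is within $\pi/(2M)$ of a Chebyshev node. Bernstein's inequality for trigonometric polynomials gives
$$\|P\|_J\le\max_k|P(x_k)|+\tfrac\pi4\|P\|_J.$$
Consequently $\|g_{\check G}-g\|_J\le C\|\widetilde g-g\|_J+C/n$. Now apply Lemma 1, the bound (5.6) with $J'=J$, and the bound on $I_1$. □

### Proof of Theorem 1(iii)

We first construct signed mixtures that are concentrated near one point and oscillate at nearly the frequency $N\omega$. Their mixing measures must be small enough to be added to $G_0$. Fix $x_*>0$ and $\eta\in(0,1/4)$, and put
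$$\ell=N^{2\eta-1},\qquad \mathcal I_\xi=(\xi-\ell/2,\xi+\ell/2].$$

**Lemma 3.** *There are $\varepsilon,c>0$ with the following property. For each $\xi$ with $|\xi-x_*|\le1/\log N$ there is a signed measure $\nu_\xi$ on $[\varepsilon,\infty)$, supported in $[\varepsilon,1/\delta]$ in regime (C), such that $\Delta_\xi=g_{\nu_\xi}$ satisfies, uniformly in $\xi$:*

*(a) $\int e^{bq}|\nu_\xi|(dq)\le n^{1/2-c}$;*

*(b) $\Delta_\xi(\xi)=1+o(1)$, $\ \|\Delta_\xi\|_{(0,\infty)}\le C$, and $\int_{\mathcal I_\xi}\Delta_\xi^2\le(1+\eta)\pi/\{N\omega(x_*)\}$;*

*(c) $|\Delta_\xi(x)|\le\exp(-N^c-\varepsilon x)$ for all $x>0$ outside $\mathcal I_\xi$.*

*Proof.* Write $\operatorname{sinc}u=\sin u/u$. For a number $\kappa\asymp N$ to be chosen, let
$$\psi(u)=e^{-\sqrt Nu^2}\operatorname{sinc}(\kappa u)\,\{\operatorname{sinc}(N^{1-\eta}u)\}^{\lceil N^{\eta/2}\rceil}.$$
Then $\psi(0)=1$, $|\psi|\le1$ on $\mathbb R$, and $\int\psi^2\le\pi/\kappa$. For every fixed $c_1>0$,
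$$|\psi(u)|\le\exp(-N^{\eta/2})\qquad(u\in\mathbb R,\ |u|\ge c_1\ell).\tag{5.7}$$
Moreover,
$$\psi(u)=e^{-\sqrt Nu^2}\int e^{itu}P(dt),\tag{5.8}$$
where $P$ is a probability measure on $[-T,T]$ and $T=\kappa(1+o(1))$.

In each regime we construct a Laplace transform $R$ and set
$$\Delta_\xi(x)=e^{-\varepsilon(x-\xi)}R(x).$$
The measure $\nu_\xi$ is then obtained from the measure representing $R$ by shifting it by $\varepsilon$ and multiplying by $e^{\varepsilon\xi}q^{-a}$.

*Regimes (A) and (B).* Take $\varepsilon=1$. Choose $b'>b$ and $\beta<1$ such that
$$\frac{\beta}{\pi\sqrt{x_*(x_*+2b')}}>\frac{\omega(x_*)}{1+\eta}.$$
Put $\kappa=\beta N/\pi$ and $w(x)=\operatorname{arccosh}(1+x/b')$. Define $R$ by
$$R\big(b'(\cosh w-1)\big)=\psi(w-w(\xi))+\psi(-w-w(\xi)).$$
The right side is even and entire in $w$. Hence $R$ is analytic on a neighbourhood of the half-plane $\operatorname{Re}z\ge-b'$, which is the image of the strip $|\operatorname{Im}w|\le\pi/2$.

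On this strip $1+|z|\le Ce^{|\operatorname{Re}w|}$, so (5.8) gives
$$|R(z)|\le n^{\beta/2+o(1)}(1+|z|)^{-2}.$$
By Cauchy's formula, $R(x)=\int_0^\infty e^{-qx}r(q)\,dq$ for $x>0$, where
$$r(q)=\frac1{2\pi}\int_{\mathbb R}R(-b'+it)e^{q(-b'+it)}\,dt,\qquad|r(q)|\le n^{\beta/2+o(1)}e^{-b'q}.$$
The function $r$ is real, and (a) follows because $b'>b$ and $\beta<1$.

For $x>0$, the second term in the definition of $R$ is covered by (5.7). So is the first term when $x\notin\mathcal I_\xi$. This gives (c) and the first two parts of (b). Finally,
$$\int_{\mathcal I_\xi}\Delta_\xi^2\le\frac{(1+o(1))\pi}{\kappa\,w'(x_*)},\qquad w'(x_*)=\{x_*(x_*+2b')\}^{-1/2},$$
which completes (b).

*Regime (C).* Here we project onto a finite span of exponentials. The use of Blaschke products for such projections is classical (see Borwein and Erdélyi, 1995), and the product estimate below is of the kind introduced by Newman (1964).

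Put $\kappa=N\omega(x_*)/(1+\eta/2)$. Choose $\beta<1$ and $0<\varepsilon<1/\delta$ with $\beta(1-\varepsilon\delta)(1+\eta/2)^2>1$. Let
$$h=\frac{\pi^2}{\beta\log n},\qquad t_j=(j-\tfrac12)h,\qquad q_j=\frac{1/\delta-\varepsilon}{\cosh t_j}\qquad(1\le j\le\lceil N^3\rceil).$$
Since $\int_0^\infty\operatorname{sech}=\pi/2$, the sum $\Sigma=\sum_jq_j$ satisfies
$$\Sigma\sim\frac{\beta(1/\delta-\varepsilon)N^2}{2\pi},\qquad\lim_{n\to\infty}\frac{2\Sigma}{\kappa^2}>x_* .\tag{5.9}$$
Let $R(x)=\sum_jc_je^{-q_jx}$ be the orthogonal projection of $\psi_\xi=\psi(\cdot-\xi)$, in $L^2(0,\infty)$, onto the span of the $e^{-q_jx}$. Define
$$\Pi(z)=\prod_j\frac{z-q_j}{z+q_j},$$
and let $\Pi_j$ be the same product without its $j$th factor.

*Step 1: the coefficients.* The function with Laplace transform $\Pi_j(z)/(z+q_j)$ has norm $(2q_j)^{-1/2}$. It is orthogonal to $e^{-q_lx}$ for $l\ne j$, and its inner product with $e^{-q_jx}$ is $\Pi_j(q_j)/(2q_j)$. Hence
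$$|c_j|\le\sqrt{2q_j}\,\|\psi\|_2/|\Pi_j(q_j)|.$$
Now
$$|\Pi_j(q_j)|=\prod_{l\ne j}\Big|\tanh\frac{t_l-t_j}2\,\tanh\frac{t_l+t_j}2\Big|.$$
The numbers $t_l-t_j$ and $-t_l-t_j$, for $l\ne j$, are distinct nonzero integer multiples of $h$. Therefore
$$|\Pi_j(q_j)|\ge\prod_{i\ge1}\tanh^2\frac{ih}2\ge\exp\Big(-\frac2h\int_0^\infty\log\coth\frac u2\,du\Big)=e^{-\pi^2/(2h)}=n^{-\beta/2}.$$
The atoms of $\nu_\xi$ are the points $q_j+\varepsilon\in[\varepsilon,1/\delta]$, and (a) follows.

*Step 2: the approximation error.* Let $\mathcal U$ be the unitary operator on $L^2(\mathbb R)$ that multiplies the two-sided Laplace transform by $\Pi$ on the imaginary axis. By the Paley–Wiener theorem, $\mathcal UL^2(0,\infty)$ consists of the functions in $L^2(0,\infty)$ whose transforms vanish at every $q_j$. This is the orthogonal complement of our exponentials. Thus, on $(0,\infty)$,
$$\psi_\xi-R=\mathcal U(F1_{(0,\infty)}),\qquad F=\mathcal U^*\psi_\xi .$$

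Let $\Psi$ be the two-sided Laplace transform of $\psi_\xi$. Then $F$ has transform $\Psi(z)\Pi(-z)$, which is analytic for $\operatorname{Re}z\le0$. Move the inversion integral to $\operatorname{Re}z=-s$, where $s=N^{1/4}$. This gives
$$|F(x)|\le e^{-sx}\int_{\mathbb R}|\Psi(-s+it)|\,|\Pi(s-it)|\,dt .$$
From (5.8),
$$|\Psi(-s+it)|\le C\exp\Big\{s\xi-\frac{(|t|-T)_+^2}{4\sqrt N}\Big\}.$$
Also
$$|\Pi(s-it)|^2=\prod_j\Big(1-\frac{4sq_j}{(s+q_j)^2+t^2}\Big)\le\exp\Big\{-\frac{4s\Sigma}{(s+1/\delta)^2+t^2}\Big\}.$$
For $|t|\le T+N^{3/4}$, (5.9) gives $|\Pi(s-it)|\le e^{-s(\xi+3c_2)}$ with a fixed $c_2>0$. The remaining values of $t$ contribute $O(e^{-N/5})$ to the integral. Hence
$$|F(x)|\le e^{-sx-2c_2s}\qquad(x>0).$$

Finally, $|\Pi(it)-1|\le\min(2,2\Sigma/|t|)$. So $\mathcal U$ is the identity plus convolution with a function of $L^2$ norm $O(\sqrt\Sigma)=O(N)$. By the Cauchy–Schwarz inequality,
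$$\|\psi_\xi-R\|_{(0,\infty)}\le\exp(-c_2N^{1/4}).$$
Together with (5.7) and the choice of $\kappa$, this proves (b) and (c). □

We now reduce the problem to many nearly independent tests, in the manner of Korostelev and Nussbaum (1999).

**The alternatives.** Mixing $G_0$ with a small multiple of a strict law, we may assume that $G_0$ is strict. By continuity, it suffices to prove the bound with $\sigma_{G_0,\Omega}(y_*)$ on the right, for an arbitrary interior point $y_*$ of $D$. Put $x_*=x_\Omega(y_*)$ and $g_0=g_{G_0}$.

Choose points $\xi_1,\dots,\xi_k$, spaced $\ell$ apart and within $1/\log N$ of $x_*$, with $k\asymp N^{1-2\eta}/\log N$. The points $y_j=y_*\sqrt{\xi_j/x_*}$ lie in $D$. Write $\nu_j,\Delta_j,\mathcal I_j$ for the objects of Lemma 3 at $\xi_j$. Let
$$A=(1-2\eta)\,r_n\,\sigma_{G_0,\Omega}(y_*)/c_\Omega .$$
Let $D_\varepsilon$ be the unit mass at $\varepsilon$. For $\theta\in\{-1,1\}^k$, define the positive measure
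$$\mu_\theta=G_0+N^{-1}D_\varepsilon+A\sum_j(|\nu_j|+\theta_j\nu_j).$$
Let $m_\theta\ge1$ be its total mass, and put $G_\theta=\mu_\theta/m_\theta$.

The added measure is supported in $[\varepsilon,\infty)$, and in $[\varepsilon,1/\delta]$ in regime (C). By (a), its integral of $e^{bq}$ tends to zero. Since $G_0$ is strict, every $G_\theta$ lies in $\mathcal V$ for large $n$.

Write $g_\theta=g_{\mu_\theta}=g_*+A\sum_j\theta_j\Delta_j$. Then
$$\min(g_\theta,g_*)\ge g_0+N^{-1}\varepsilon^ae^{-\varepsilon x}.\tag{5.10}$$
By (b), (c) and the Cauchy–Schwarz inequality,
$$\sum_j\int\lambda|\Delta_j|\le Ck\sqrt{\ell/N}=o(1).$$
Thus $m_\theta=m_*+o(A)$, where $m_*=\int\lambda g_*\to1$. It follows that, uniformly in $j$ and $\theta$,
$$g_{G_\theta}(\xi_j)=g_*(\xi_j)/m_*+\theta_jA+o(A).$$

Given an estimator $f_n$, let $\widehat\theta_j$ be the sign of $f_n(y_j)/c_\Omega-g_*(\xi_j)/m_*$. On the event $\widehat\theta\ne\theta$, the loss is at least $c_\Omega A(1-o(1))$. It therefore suffices to show that, under the uniform prior, no rule recovers $\theta$ with probability bounded away from zero.

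**Reduction to independent cells.** With $\Omega$ known, the variables $x_\Omega(Y_i)$ are sufficient. Put $n_1=n+n^{2/3}$. A Poisson process of intensity $n_1\lambda g_\theta$ has at least $n$ points with probability tending to one. Any $n$ of its points, chosen at random, form a sample from $\lambda g_{G_\theta}$. We may therefore give the rule this process instead.

Poisson laws with intensities $u$ and $u'$ have Hellinger affinity $\exp\{-\frac12\int(\sqrt u-\sqrt{u'})^2\}$. Their squared total variation distance is thus at most $\int(\sqrt u-\sqrt{u'})^2$. Replace $g_\theta$ by
$$\bar g_\theta=g_*+A\sum_j\theta_j\Delta_j1_{\mathcal I_j},$$
which is positive by (b). By (c) and (5.10), the squared total variation cost is at most
$$n_1\int\lambda\frac{(g_\theta-\bar g_\theta)^2}{g_\theta}\le CnA^2k^2Ne^{-2N^c}\int\lambda(x)e^{-\varepsilon x}dx\longrightarrow0.$$

In the new experiment, the restrictions to the cells $\mathcal I_j$ are independent. The $j$th has law $P_j^\pm$ according to the sign of $\theta_j$, and the rest of the process carries no information. The largest probability of recovering $\theta$ is therefore
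$$\prod_j(1-e_j),\qquad e_j=\tfrac12\int\min(dP_j^+,dP_j^-).$$

**The error in one cell.** On $\mathcal I_j$ the two intensities are $u(1\pm t)$, where $u=n_1\lambda g_*$ and $t=A\Delta_j/g_*=O(A)$. By (b), (5.10) and the definition of $A$,
$$v:=\int_{\mathcal I_j}ut^2\le\{2(1+\eta)(1-2\eta)^2+o(1)\}\log N .$$
Let $P^0$ be the Poisson law with intensity $u\sqrt{1-t^2}$, and put $\Lambda=\log(dP_j^+/dP_j^-)$. Then
$$\sqrt{dP_j^+dP_j^-}=e^{-v(1+o(1))/2}\,dP^0.$$
Under $P^0$, the mean of $\Lambda$ is
$$\int_{\mathcal I_j} u\Big\{\sqrt{1-t^2}\,\log\frac{1+t}{1-t}-2t\Big\}=O(Av)=o(1),$$
and its variance is $4v(1+o(1))$. Jensen's inequality now gives
$$2e_j=e^{-v(1+o(1))/2}\,\mathbb E_{P^0}e^{-|\Lambda|/2}\ge N^{-(1+\eta)(1-2\eta)^2+o(1)} .$$
Since $(1+\eta)(1-2\eta)^2<1-2\eta$, we have $\sum_je_j\to\infty$. The probability of recovering $\theta$ therefore tends to zero. Letting $\eta\downarrow0$ proves (iii), and (4.1) follows from (i) and (iii). □

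### Proof of Theorem 2

**Upper bound.** Let $K_0$ be a radial Schwartz function on $\mathbb R^p$ whose Fourier transform takes values in $[0,1]$, equals one on the unit ball, and vanishes outside the ball of radius two. Put $T=N/\sqrt b$ in (B) and $T=2N/\sqrt\delta$ in (C). With $dO$ denoting Haar probability on the orthogonal group, define
$$\bar K(y,u)=\int T^pK_0(T(y-Ou))\,dO,\qquad 
\bar f(y)=\frac{|\widehat\Omega|^{-1/2}}{n'}\sum_{i>m}\bar K(\widehat\Omega^{-1/2}y,\widehat\Omega^{-1/2}Y_i).$$
This estimator is bounded by a power of $\log n$, so we may again condition on a first stage in $E$.

For all $x>0$, the derivatives used to control $I_1$ are at most $Cq^a$, and $\int q^a\,dG\le C$. Hence
$$\|f_{\widetilde G,\widehat\Omega}-f_{G,\Omega}\|_{\mathbb R^p}\le Cd_n.$$

The kernel $\bar K(y,u)$ depends on $u$ only through $|u|$. Its mean at $u=\widehat\Omega^{-1/2}Y_i$ is therefore the convolution of $T^pK_0(T\cdot)$ with $f_{\widetilde G,\mathrm{Id}}$. The Fourier transform of this density at $\zeta$ is $\int e^{-|\zeta|^2/(2q)}\widetilde G(dq)$. In (C) this is at most $e^{-\delta|\zeta|^2/4}$. In (B) it is at most $Be^{-\sqrt b|\zeta|}$, because
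$$\frac{|\zeta|^2}{2q}+\frac{bq}2\ge\sqrt b\,|\zeta|\qquad\text{and}\qquad\int e^{bq/2}\,d\widetilde G\le B.$$
The bias is thus $O(N^p/n)$, uniformly on $\mathbb R^p$.

Fix a unit vector $e$, and let $\mathcal Z(t)$ be the centred average of the variables $\bar K(te,\widehat\Omega^{-1/2}Y_i)$. By radial symmetry it suffices to bound $\|\mathcal Z\|_{\mathbb R}$. The function $\mathcal Z$ has spectrum in $[-2T,2T]$, so it is reproduced by convolution with a fixed Schwartz function rescaled by $T$. Hölder's inequality gives
$$\|\mathcal Z\|_{\mathbb R}^k\le C^kT\int|\mathcal Z(t)|^kdt\qquad(k\ge2).\tag{5.11}$$

The uniform law on a sphere of radius $r$ gives each unit cube mass at most $C(1+r)^{1-p}$. Since $K_0$ is radial and rapidly decreasing,
$$|\bar K(te,u)|\le\beta(t):=CT^p(1+T|t|)^{1-p}.$$
Also $\mathbb E|\bar K(te,\widehat\Omega^{-1/2}Y_i)|\le C$, because $f_{\widetilde G,\mathrm{Id}}$ is bounded.

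For $p\ge2$ these bounds give $\mathbb E\mathcal Z(t)^4\le C\{\beta(t)^2/n^2+\beta(t)^3/n^3\}$. Then (5.11) with $k=4$ yields $\mathbb E\|\mathcal Z\|_{\mathbb R}\le C(N^p/n)^{1/2}$.

For $p=1$ we have $\mathbb E\bar K^2\le CT$ at each $t$, and $\int\mathbb E|\bar K|^kdt\le C^kT^{k-1}$ for $k\ge2$. Applying (5.2) and (5.11) with $k=\lceil\log N\rceil$ yields $\mathbb E\|\mathcal Z\|_{\mathbb R}\le Cr_n$.

Finally, among finite mixtures with scatter $\widehat\Omega$, choose one whose uniform distance to $\bar f$ is within $1/n$ of the infimum. Since $\int q^a\,d\widetilde G<\infty$, the density $f_{\widetilde G,\widehat\Omega}$ is a uniform limit of such mixtures. The chosen mixture is therefore within $2\|\bar f-f_{\widetilde G,\widehat\Omega}\|_{\mathbb R^p}+1/n$ of it. On $E^c$ the chosen mixture is still bounded by a power of $\log n$. This proves the upper bound.

**Lower bound.** For $p=1$ this follows from Theorem 1(iii), so let $p\ge2$. Fix $\Omega\in\mathcal O$; a linear change of coordinates reduces the argument to identity scatter. Fix a strict law $G_0$.

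In (C), put $\bar q=q_0=1/(2\delta)$. In (B), put $\bar q=c_3\log n$ and choose $q_0$ with $G_0((0,2q_0])>0$. In both regimes let $k=\lfloor c_3\log n\rfloor$, where $c_3>0$ is small. Then
$$k\bar q\asymp N^2,\qquad f_{G_0,\mathrm{Id}}(y)\ge ce^{-q_0|y|^2}.$$

With $u=\exp\{-|\zeta|^2/(2k\bar q)\}$, let $\Delta_0$ be the function whose Fourier transform is
$$P(\zeta)=\sum_{j=k}^{2k}\binom{2k}ju^j(1-u)^{2k-j}.$$
Expanding in powers of $u$ shows that $\Delta_0$ is a signed mixture of centred normal densities. Its inverse variances lie in $[\bar q/2,\bar q]$, and its absolute weights sum to at most $9^k$.

Since $P$ is a binomial tail probability, $0\le P\le\min(1,2u)$, and $P\ge1/2$ when $u\ge1/2$. Fourier inversion and Plancherel's theorem give
$$\Delta_0(0)\ge cN^p,\qquad\int\Delta_0^2\le CN^p .$$

Now $\Delta(y)=e^{-q_0|y|^2/2}\Delta_0(y)$ equals $f_{\nu,\mathrm{Id}}(y)$ for a signed measure $\nu$ on $[q_0,q_0+\bar q]$. If $c_3$ is small enough, $\int e^{bq}|\nu|(dq)\le Cn^{1/4}$. Let
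$$A=(nN^p)^{-1/2},\qquad\mu_\pm=G_0+A(|\nu|\pm\nu),$$
and let $G_\pm$ be the normalised measures. As before, they belong to $\mathcal G$ for large $n$.

The squared Hellinger distance between $f_{\mu_+,\mathrm{Id}}$ and $f_{\mu_-,\mathrm{Id}}$ is at most
$$A^2\int\frac{\Delta^2}{f_{G_0,\mathrm{Id}}}\le CA^2N^p=\frac Cn.$$
Both masses are at least one, so normalisation does not increase this distance: it projects the square roots onto the unit ball of $L^2$.

The two masses tend to one and differ by $2A|\int\Delta|\le CAN^{p/2}$. The values $f_{\mu_\pm,\mathrm{Id}}(0)$ are bounded. Hence
$$f_{G_+,\mathrm{Id}}(0)-f_{G_-,\mathrm{Id}}(0)\ge cAN^p-CAN^{p/2}\ge c'(N^p/n)^{1/2}.$$
The Hellinger affinity of the two $n$-fold product laws is bounded away from zero. Le Cam's two-point inequality completes the proof. □
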